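# On Fail-Safe Current Sharing and Voltage Balancing in DC Microgrids: The Role of Load Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based controllers for DC microgrids are normally analyzed with a connected communication graph. This work removes that assumption for microgrids with dynamic RLC lines and a Buck converter at every bus. We first prove an impossibility result on a uniform feeder with $n+1$ units. After one link fails, no plug-and-play controller that achieves exact current sharing and voltage balancing from voltage and generator-current measurements can settle strictly within its ratings, although no load exceeds $8/n$ of a rating. We then show that measuring the local load current removes the obstruction. With one added bias term and equal voltage references, the long-run weighted RMS generator current is at most $\Gamma$ times that of the loads, for every time-varying undirected graph and every load waveform. This holds for large bias gains, and $\Gamma$ tends to one as the gain grows. For constant graphs, we give graph-independent conditions for the existence and local exponential stability of an equilibrium with ZIP loads, including pure constant-power loads. Voltages are then balanced exactly, and currents are shared exactly within each communication component.

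## I. INTRODUCTION

An islanded DC microgrid (DCmG) is usually controlled in two layers. The primary layer regulates the bus voltage of each distributed generation unit (DGU) [3]. The secondary layer adjusts the references so that the DGUs divide the load in proportion to their ratings (current sharing), while a weighted average of the voltages stays nominal (voltage balancing). This layer is commonly built on consensus, largely to avoid the single point of failure of a central controller.

The standard guarantees assume a connected communication graph [1], [2], [4]–[6]. Nahata and Ferrari-Trecate [1] treat converter dynamics, RLC lines, and ZIP (constant impedance, current, and power) loads. They give conditions for an equilibrium to exist, and for its local stability when the Z part of every load dominates the P part. They also observe that the primary layer takes over safely if all communication is lost. This leaves open what happens when only some links fail, possibly again and again.

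Several works address such failures. Denial-of-service analyses limit the duration of the outages [7]. Other schemes detect communication islands and change mode [8], or reconfigure the graph by power-line signaling [9]. Frequency control of AC grids with missing links is studied in [10], [11], and [10] replaces a lost link by a line-flow measurement. The closest DC analysis is [12], on local stability of economic dispatch when areas communicate weakly or not at all. To our knowledge, it has not been determined whether exact current sharing and voltage balancing are compatible with safe generator currents under every history of link failures.

### A. Paper Contributions

We show that the answer depends on whether the loads are measured.

First, without load or line-current measurements, one link is a single point of failure. On a lightly loaded feeder, its loss prevents any plug-and-play controller meeting the two objectives from settling strictly within its ratings (Theorem 1). The controller may be nonlinear and time-varying, and may meet the objectives only up to small tolerances.

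Second, we add one load-dependent term to the architecture of [1], [2]. Under a single inequality, an equilibrium exists for every constant communication graph, and each DGU carries nearly the average load of its communication component (Theorem 2).

Third, for equal references and a large enough bias gain, this controller is fail-safe. Under arbitrary failures of bidirectional links, it increases the long-run weighted RMS generator current by an arbitrarily small factor, compared with each DGU serving its own load (Theorem 3). No joint connectivity, dwell time, or bound on outages is needed.

Finally, for constant graphs we prove exponential stability without Z dominance, provided the electrical network is stiff enough (Theorem 4). The result is local for ZIP loads and global for loads that obey the slope bound everywhere.

The new term is a DC counterpart of tie-line bias control [13], with areas that are unknown and may change. Theorem 1 uses an indistinguishability argument of the kind familiar from distributed computing [14]. The passivity of the primary layer comes from [3], and the consensus structure from [1], [2]. Stability conditions based on a minimum capacitance appear in [15].

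Section II presents the model. Section III contains the results, Section IV gives closed-form examples, and Section V concludes.

### B. Preliminaries and notation

*Vectors and signals:* Let $w_i>0$ be the rated current of DGU $i$ and $W=\operatorname{diag}(w)$. We write
$$\langle y\rangle=\frac{w^Ty}{w^T\mathbf 1},\qquad \|y\|^2=\sum_i w_i|y_i|^2,\qquad \|y\|_T^2=\int_0^T\|y(t)\|^2dt .$$
Orthogonality refers to this weighted norm. The maximum norm is $\|\cdot\|_\infty$ and the Euclidean norm is $|\cdot|$. The vector $y_S$ agrees with $y$ on the index set $S$ and is zero elsewhere. Range and null space are denoted by $\mathcal R$ and $\mathcal N$.

*Graphs:* The communication graph has piecewise continuous weights $a_{ij}(t)=a_{ji}(t)\ge0$ and Laplacian $\mathcal L_c(t)$. A failed link has weight zero. For a constant graph, $\mathcal P$ replaces each entry of a vector by the weighted average over its connected component. It is an orthogonal projection, with $\mathcal N(\mathcal L_c)=\mathcal R(\mathcal P)$ and $\mathcal R(W^{-1}\mathcal L_c)=\mathcal N(\mathcal P)$.

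## II. DCmG MODEL AND PRIMARY VOLTAGE CONTROL

We use the model of [1].

*Network and DGUs:* Each of the $N\ge2$ buses has a DGU and a load. The electrical graph is connected, with incidence matrix $B$. Let $x_i=I_{ti}/w_i$ and $p_i=I_{Li}/w_i$ be the per-unit generator and load currents. The bus voltages $V$ and line currents $I$ obey
$$C_t\dot V=W(x-p)-BI,\qquad L\dot I=-RI+B^TV, \tag{1}$$
where $C_t,L,R$ are positive diagonal matrices. The converter command $V_{ti}$ acts through
$$L_{ti}\dot I_{ti}=-V_i-R_{ti}I_{ti}+V_{ti}. \tag{2}$$
In steady state, $x-p=AV$ with $A=W^{-1}BR^{-1}B^T$. This matrix is self-adjoint for the weighted norm, and is positive definite on the invariant subspace of zero-average vectors.

*Loads:* A load is either a waveform $p_i(t)$ or a characteristic $p_i(V_i)$. Negative values represent local generation. For a ZIP load,
$$w_ip_i(V_i)=Y_{Li}V_i+\bar I_{Li}+P_{Li}/V_i .$$

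*Primary control:* Given a secondary signal $\omega_i$, set $e_i=V_{ref,i}-V_i-\omega_i$ and
$$\dot v_i=e_i,\qquad V_{ti}=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i+(k_{1,i}-1)\omega_i . \tag{3}$$
This is the regulator of [2] with $k_{4,i}=k_{1,i}-1$. Put
$$\alpha_i=\frac{1-k_{1,i}}{L_{ti}},\qquad \beta_i=\frac{R_{ti}-k_{2,i}}{L_{ti}},\qquad \gamma_i=\frac{k_{3,i}}{L_{ti}} .$$
We allow all primary gains in the set of [1], namely
$$\alpha_i>0,\qquad \beta_i>0,\qquad 0<\gamma_i<\alpha_i\beta_i . \tag{4}$$

Define $\phi_i=(\gamma_iv_i-\alpha_iV_{ref,i})/(\beta_iw_i)$ and $\psi_i=x_i-\phi_i$. Equations (2)–(3) give $w_i\dot x_i=\alpha_ie_i-\beta_iw_i\psi_i$, and hence
$$x_i=\phi_i+\psi_i,\qquad m_i\dot\phi_i=e_i,\qquad \ell_i(\dot\psi_i+\beta_i\psi_i)=e_i, \tag{5}$$
with $m_i=w_i\beta_i/\gamma_i>0$ and $\ell_i=w_i/(\alpha_i-\gamma_i/\beta_i)>0$.

*Network constants:* Let $V^*=\langle V_{ref}\rangle$ and
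$$c=\min_i\frac{C_{ti}}{w_i},\qquad \tau=\max_l\frac{L_l}{R_l},\qquad m=\max_i m_i,$$
$$\kappa=\max_{\langle u\rangle=0,\ u\ne0}\frac{\|u\|_\infty}{\|Au\|_\infty},\qquad \lambda=\min_{\mathbf 1^TC_tu=0,\ u\ne0}\frac{u^TBR^{-1}B^Tu}{\|u\|^2}.$$
Thus $\kappa$ is the largest voltage deviation that bus exports within the ratings can cause. If the capacitances are proportional to the ratings, $\lambda$ is the smallest positive eigenvalue of $A$.

## III. SECONDARY CONTROL UNDER COMMUNICATION FAILURES

### A. Problem formulation

**Definition 1 (Current sharing and voltage balancing [1]).** A steady state has current sharing if all $x_i$ are equal, and voltage balancing if $\langle V\rangle=V^*$.

For a given total load, current sharing minimizes $\|x\|^2=\sum_iI_{ti}^2/w_i$. With equal references and no secondary layer, each DGU serves its own load in steady state, so that $x=p$. A damaged secondary layer should not do much worse than this.

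**Definition 2 (Fail-safety).** Let the references be equal. A controller is $\Gamma$-fail-safe if for each initial state there is a constant $K$ such that
$$\|x\|_T\le\Gamma\|p\|_T+K \tag{6}$$
for all horizons $T$, all load waveforms, and all histories $\mathcal L_c(\cdot)$.

No controller that keeps the voltages bounded has $\Gamma<1$. Indeed, if $p=\mathbf 1$, then (1) forces the time average of $\langle x\rangle$ to be one.

### B. Limits of unmetered control

Consider a feeder with buses $0,\dots,n$, where $n\ge10$ is even. All ratings are $1$ and all references are $V^*$. Line $k$ runs from bus $k-1$ to bus $k$ and has resistance $R_0$. For $0<\theta<1$, let $p^\theta$ be the constant load equal to $\theta$ at the buses $i>n/2$ and to zero elsewhere. DGU $0$ has lost its only link, so the communication components are $\{0\}$ and $\{1,\dots,n\}$.

An *unmetered controller* is any causal rule by which each component computes its converter commands from its own voltages and generator currents. It need not have the form (3). It may know the nominal feeder and which link failed. The second component may even measure the loads at buses $2,\dots,n$.

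A trajectory *settles* if $V$, $x$, and $I$ converge. It is *admissible* if it settles and its load currents converge to values in $(-1,1)$.

**Theorem 1 (One link is a single point of failure).** For every unmetered controller, the following statements hold.

1) Suppose the controller supports unplugging DGU $0$, in the following sense. With line $1$ open, in the limit of every admissible trajectory, each $x_i$ is within $\varepsilon$ of the average of its island, and the average voltage of each island is within $\eta$ of $V^*$. If
$$\theta\ \ge\ \frac8n+8\varepsilon+\frac{32\eta}{R_0n^2}, \tag{7}$$
then, with line $1$ closed and load $p^\theta$, no trajectory settles with $|x_0|<1$.

2) Suppose instead that, with line $1$ closed and whatever its resistance, the limit of every admissible trajectory satisfies $x_1=\dots=x_n$ and $\langle V\rangle=V^*$. If $\theta\ge8/n$, then, on the uniform feeder and for at least one of the loads $\pm p^\theta$, no trajectory settles with $|x_0|<1$.

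*Proof.* In the limit of a settling trajectory with load $p^\theta$, (1) gives
$$I_k=\sum_{i\ge k}(p_i-x_i),\qquad V_{k-1}-V_k=R_0I_k,\qquad I_1=x_0 .$$
Let a hat denote the average over buses $1,\dots,n$, and put $h_i=\sum_{k=1}^i(n+1-k)$. Summing the voltage drops yields
$$\frac n{R_0}(V_0-\hat V)=\sum_{i=1}^nh_i(p_i-x_i).$$
Direct summation gives
$$\hat h=\frac{(n+1)(2n+1)}6\le\frac{n^2}2,\qquad \sum_{i=1}^n(h_i-\hat h)p_i=\frac\theta2\sum_{i=1}^{n/2}(h_{i+n/2}-h_i)=\frac{\theta n^3}{16}.$$
Since $\sum_{i\ge1}(p_i-x_i)=x_0$, we obtain
$$\frac n{R_0}(V_0-\hat V)=\frac{\theta n^3}{16}+\hat hx_0-\sum_{i=1}^nh_i(x_i-\hat x). \tag{8}$$

For 1), suppose a trajectory settles with $|x_0|<1$. Open line $1$, and give buses $0$ and $1$ the loads $I_1(t)$ and $-I_1(t)$ recorded on that trajectory. The same voltages, generator currents, and remaining line currents solve the new circuit equations. No measured signal has changed, so they form a closed-loop trajectory. It is admissible because $I_1\to x_0$.

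Hence $|V_0-\hat V|\le2\eta$ and $|x_i-\hat x|\le\varepsilon$ for $i\ge1$. By (8),
$$\frac{\theta n^3}{16}<\frac{2\eta n}{R_0}+\frac{n^2}2+\frac{\varepsilon n^3}2,$$
which contradicts (7).

For 2), suppose that trajectories marked $+$ and $-$, with loads $\pm p^\theta$, both settle with $|x_0|<1$. Combine the signals of bus $0$ from the first with those of buses $1,\dots,n$ from the second. Give line $1$ a resistance $R_1$, and let $J(t)$ be a current driven through it by $V_0^+-V_1^-$. Assign the loads $I_1^+-J$ and $J-I_1^-$ to buses $0$ and $1$.

The result is a closed-loop trajectory. It is admissible for large $R_1$, because the limit of $J$ is $O(1/R_1)$. Voltage balancing on all three trajectories gives $V_0^+=V_0^-$ and $\hat V^+=\hat V^-$. Subtracting the two instances of (8) yields
$$\theta n^3/8=\hat h(x_0^--x_0^+)<n^2,$$
which contradicts $\theta\ge8/n$. ∎

**Remark 1 (Scope).** Take $\varepsilon=\eta=0$ and $\theta=8/n$. Any settled state then has $\|x\|\ge\sqrt{n/32}\,\|p\|$, however small $R_0$ is. A controller as in 1) that settles therefore cannot be $\Gamma$-fail-safe with $\Gamma<\sqrt{n/32}$. Statement 2) shows that knowing line $1$ to be closed does not help if voltage balancing is to be retained.

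### C. Consensus-based secondary control with load metering

Let each DGU measure its own load current. We complete (3) with
$$\dot\Omega=\mathcal L_c(t)\,x,\qquad \omega=W^{-1}\mathcal L_c(t)\,\Omega+\rho\,(x-p), \tag{9}$$
where the bias gain $\rho$ is common to all DGUs. The case $\rho=0$ is the consensus scheme of [1], [2]. The new term needs no further states, messages, or failure detection.

Weighted by the ratings and summed over a communication component, $x-p$ gives the steady-state export of that component. If the component is the whole DCmG, Kirchhoff's law makes this export zero. Otherwise, the bias acts against it.

### D. Analysis of equilibria

**Lemma 1 (Steady-state behavior).** Let the graph be constant and $\rho\ge0$. A pair $(V,x)$ belongs to an equilibrium if and only if
$$x-p=AV,\qquad x=\mathcal Px,\qquad \mathcal P(V_{ref}-V)=\rho\,\mathcal P(x-p), \tag{10}$$
where $p=p(V)$. Every equilibrium has voltage balancing, and current sharing within each component. For a connected graph, the solutions of (10) do not depend on $\rho$.

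*Proof.* Equation (1) is stationary exactly when $I=R^{-1}B^TV$ and $x-p=AV$. The condition $\dot\Omega=0$ means $x=\mathcal Px$. Equation (5) is stationary exactly when $\psi=0$ and $e=0$. The latter reads
$$W^{-1}\mathcal L_c\Omega=V_{ref}-V-\rho(x-p),$$
which is solvable for $\Omega$ if and only if the last equation in (10) holds.

Averaging that equation and using $\langle AV\rangle=0$ gives $\langle V\rangle=V^*$. For a connected graph, it says nothing more. ∎

**Theorem 2 (Existence for every failure pattern).** Let $\rho>0$ and $0<\delta<V^*$, and let the band $\mathcal B=[V^*-\delta,V^*+\delta]$ contain all references. Suppose the load characteristics are continuous on $\mathcal B$ and take values there in a common interval of length $\theta$. If
$$\kappa\,(\theta+2\delta/\rho)<\delta, \tag{11}$$
then every constant communication graph admits an equilibrium with
$$\|V-V^*\mathbf 1\|_\infty\le\kappa(\theta+2\delta/\rho),\qquad \|x-\mathcal Pp\|_\infty\le\frac{\|V_{ref}-V\|_\infty}\rho\le\frac{2\delta}\rho . \tag{12}$$
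Conversely, if $\kappa\theta>2\delta$, there is a constant load $p\in[0,\theta]^N$ for which no steady state with current sharing and voltage balancing has all voltages in $\mathcal B$.

*Proof.* Let $\mathcal H=\{u:\langle u\rangle=0,\ \|u\|_\infty\le\delta\}$. For $u\in\mathcal H$ and $V=V^*\mathbf 1+u$, define
$$F(u)=\mathcal Pp(V)-p(V)+\rho^{-1}\mathcal P(V_{ref}-V).$$
Then $\langle F(u)\rangle=0$ and $\|F(u)\|_\infty\le\theta+2\delta/\rho$. Invert $A$ on the zero-average vectors. By (11), $A^{-1}F$ maps $\mathcal H$ continuously into itself, so Brouwer's theorem gives a fixed point. Together with $x=p+F(u)$, it satisfies (10) and (12).

For the converse, choose $u$ with $\langle u\rangle=0$, $\|Au\|_\infty=\theta/2$, and $\|u\|_\infty=\kappa\theta/2$. Put $p=\frac\theta2\mathbf 1-Au$. Current sharing forces $x=\frac\theta2\mathbf 1$, and voltage balancing then forces $V=V^*\mathbf 1+u$, which leaves the band. ∎

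**Remark 2.** For large $\rho$, covering all failure patterns costs essentially at most a factor of two in the load spread $\theta$, compared with any controller with perfect communication. By (12), no per-unit generator current exceeds the largest per-unit load by more than $2\delta/\rho$.

### E. Behavior under arbitrary link failures

The graph and the loads may now vary in time. Let
$$\zeta=\frac1\lambda+\frac{\tau+m/\rho}{c},\qquad \Gamma=\frac1{1-\zeta/\rho}. \tag{13}$$
We have $\rho>\zeta$ for all large $\rho$, and $\Gamma\to1$ as $\rho\to\infty$.

Write $\tilde V=V-V^*\mathbf 1$, $r=V_{ref}-V^*\mathbf 1$, and $y=x-p$. The state is $X=(\tilde V,I,\phi,\psi,\Omega)$. From here on, $K$ denotes $|X(0)|$ times a constant that may change from line to line. That constant depends only on the circuit, the ratings, and the gains in (3) and (9). It does not depend on $T$, the loads, or $\mathcal L_c(\cdot)$.

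Decompose $\tilde V=U+\mu\mathbf 1$ with $\mathbf 1^TC_tU=0$.

**Lemma 2 (Impedance of the network).** Every solution of (1) satisfies
$$\|U\|_T\le(1/\lambda+\tau/c)\,\|y\|_T+K .$$

*Proof.* We have $\dot\mu=w^Ty/(\mathbf 1^TC_t\mathbf 1)$ and
$$C_t\dot U=Wy-C_t\mathbf 1\dot\mu-BI,\qquad L\dot I=-RI+B^TU .$$
This is a linear time-invariant system with input $y$ on the subspace $\mathbf 1^TC_tU=0$. For $y=0$, its stored energy has derivative $-I^TRI$. Moreover, $I\equiv0$ forces $B^TU=0$, and so $U=0$. The system is thus exponentially stable. By Parseval's identity and causality, it suffices to bound its frequency response.

Take phasors at a frequency $\nu\ge0$. With $b_l=|(B^TU)_l|^2/R_l$ and $\tau_l=L_l/R_l$,
$$Z:=U^HWy=\mathrm j\nu\,U^HC_tU+\sum_l\frac{b_l}{1+\mathrm j\nu\tau_l}.$$
Put $\xi=\nu^2\tau^2/(1+\nu^2\tau^2)\in[0,1)$. On the one hand,
$$|Z|\ge\operatorname{Re}Z\ge(1-\xi)\lambda\|U\|^2 .$$
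On the other hand,
$$\sqrt{1+\nu^2\tau^2}\,|Z|\ge\nu\tau\operatorname{Re}Z+\operatorname{Im}Z=\nu U^HC_tU+\sum_l\frac{\nu(\tau-\tau_l)b_l}{1+\nu^2\tau_l^2}\ge\nu c\|U\|^2,$$
so $|Z|\ge\sqrt\xi\,(c/\tau)\|U\|^2\ge\xi\,(c/\tau)\|U\|^2$. Combining the two bounds gives $\|U\|^2\le(1/\lambda+\tau/c)|Z|$. Finally, $|Z|\le\|U\|\,\|y\|$. ∎

**Theorem 3 (Fail-safety).** Let $\rho>0$. Consider any solution of (1), (5), (9), with any history $\mathcal L_c(\cdot)$ and any locally square-integrable load current $p$. The following statements hold.

1) If no link joins a set $S$ of DGUs to its complement during $[0,T]$, then
$$\|x_S\|_T\le\|p_S\|_T+\rho^{-1}\|(V_{ref}-V)_S\|_T+K .$$

2) If $\rho>\zeta$, then for all $T$,
$$\begin{aligned}\|x\|_T&\le\Gamma\big(\|p\|_T+\rho^{-1}\|r\|_T\big)+K,\\ \|\tilde V\|_T&\le\zeta\,\Gamma\big(\|p\|_T+\rho^{-1}\|r\|_T\big)+K.\end{aligned} \tag{14}$$
In particular, with equal references, the controller is $\Gamma$-fail-safe.

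3) If $\rho>\zeta$ and $\|p\|_T^2=O(T)$, then $\frac1T\int_0^T\langle V\rangle\,dt\to V^*$.

*Proof.* *Step 1: currents.* Put $u=(V_{ref}-V)/\rho$ and
$$H_S=\tfrac12\sum_{i\in S}\big(w_im_i\phi_i^2+w_i\ell_i\psi_i^2+\Omega_i^2\big).$$
At each instant, $\mathcal L_c(t)$ is symmetric and does not couple $S$ to its complement. The consensus terms therefore cancel in the derivative of $H_S$, leaving
$$\dot H_S=-\rho\sum_{i\in S}w_ix_i(x_i-p_i-u_i)-\sum_{i\in S}w_i\ell_i\beta_i\psi_i^2 . \tag{15}$$
Integrating and completing the square gives
$$\big\|\big(x-\tfrac12(p+u)\big)_S\big\|_T\le\tfrac12\|(p+u)_S\|_T+\sqrt{H_S(0)/\rho}.$$
This proves 1).

Now let $S$ contain all DGUs, and set $E=\|p\|_T+\|u\|_T$. Since $y=\big(x-\frac12(p+u)\big)+\frac12(u-p)$, we have both
$$\|x\|_T\le E+K,\qquad \|y\|_T\le E+K. \tag{16}$$

*Step 2: primary integrators.* By (5), $\chi_i=m_i\phi_i-\ell_i\psi_i$ satisfies $\dot\chi_i=\ell_i\beta_i\psi_i$. Hence
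$$\tfrac{d}{dt}\chi_i^2\le2m_i\ell_i\beta_i\,\phi_i\psi_i\le m_i\ell_i\beta_i\,(x_i^2-\phi_i^2).$$
Integration gives $\|\phi\|_T\le\|x\|_T+K$.

*Step 3: average voltage.* Let $M=\operatorname{diag}(m_i)$ and $\sigma=\rho\,\mathbf 1^TC_t\mathbf 1/w^T\mathbf 1\ge\rho c$. Then $\rho\langle y\rangle=\sigma\dot\mu$. Since $\mathbf 1^T\mathcal L_c(t)=0$, averaging $M\dot\phi=e$ gives
$$\tfrac d{dt}\langle M\phi\rangle=-\langle\tilde V\rangle-\sigma\dot\mu .$$
The graph does not appear in this equation. With
$$q=\mu+\langle M\phi\rangle/\sigma,\qquad f=\langle U\rangle-\langle M\phi\rangle/\sigma,$$
it becomes $\sigma\dot q=-\langle\tilde V\rangle=-(q+f)$. Consequently $\frac d{dt}(\sigma q^2)=f^2-\langle\tilde V\rangle^2-q^2$, and
$$\sigma q(T)^2+\int_0^T\langle\tilde V\rangle^2dt\le\sigma q(0)^2+\int_0^Tf^2dt . \tag{17}$$
Using Step 2, we obtain
$$\|\langle\tilde V\rangle\mathbf 1\|_T\le\|\langle U\rangle\mathbf 1\|_T+\frac m{\rho c}\|x\|_T+K .$$
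The vectors $\tilde V$ and $U$ have the same zero-average part, and this part is orthogonal to $\mathbf 1$. The inequality $\sqrt{a^2+(b+d)^2}\le\sqrt{a^2+b^2}+d$, valid for $d\ge0$, then yields
$$\|\tilde V\|_T\le\|U\|_T+\frac m{\rho c}\|x\|_T+K. \tag{18}$$

*Step 4: closing the loop.* Lemma 2, (16), and (18) give $\|\tilde V\|_T\le\zeta E+K$. Since $\rho u=r-\tilde V$,
$$E\le\|p\|_T+\rho^{-1}\|r\|_T+(\zeta/\rho)E+K .$$
Solving for $E$ proves 2).

Under the hypothesis of 3), these bounds give $\int_0^Tf^2dt=O(T)$. By (17),
$$\int_0^T\langle\tilde V\rangle\,dt=\sigma\big(q(0)-q(T)\big)=O(\sqrt T),$$
which proves 3). ∎

### F. Stability of the DCmG network

For a constant graph, the component of $\Omega$ in $\mathcal N(\mathcal L_c)$ is conserved and affects no other state. We discard it and take $\Omega\in\mathcal R(\mathcal L_c)$.

**Theorem 4 (Stability for every failure pattern).** Let the graph be constant, and let $\rho,g>0$. Suppose that, on an interval $\mathcal B$, one of the following holds:

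(a) all difference quotients of all $p_i$ lie in $[-g,g]$, and $\zeta\,(g+1/\rho)<1$;

(b) all difference quotients of all $p_i$ lie in $[0,g]$, and $\rho g<4$.

If $\mathcal B=\mathbb R$, there is a unique equilibrium, and it is globally exponentially stable. If $\mathcal B$ is the band of Theorem 2 and the hypotheses of that theorem hold, including (11), there is exactly one equilibrium with voltages in $\mathcal B$, and it is locally exponentially stable.

*Proof.* First let $\mathcal B=\mathbb R$. The vector field is globally Lipschitz. In this proof, $X,V,x,p,\dots$ denote differences between two solutions. They satisfy (1), (5), (9) with $V_{ref}=0$. We claim that
$$\|p\|_T\le K\quad\text{for all }T. \tag{19}$$

In case (a), we have $\rho>\zeta$ and $g\zeta\Gamma<1$. By (14),
$$\|p\|_T\le g\|V\|_T\le g\zeta\Gamma\|p\|_T+K,$$
which proves (19).

For case (b), let $H$ be the sum of $\frac12V^TC_tV$, $\frac12I^TLI$, and $H_S$ taken over all DGUs. Equations (1) and (15) give
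$$\dot H=-\rho\,x^TW(x-p)-V^TWp-I^TRI-\sum_iw_i\ell_i\beta_i\psi_i^2 . \tag{20}$$
Here $V_ip_i\ge p_i^2/g$ and $-x_i(x_i-p_i)\le p_i^2/4$. Thus $\dot H\le-(1/g-\rho/4)\|p\|^2$, which proves (19).

Next consider the linear system obtained by setting $p=0$. By (20), $\dot H\le0$. If $\dot H\equiv0$, then $x$, $\psi$, and $I$ vanish. It follows that $\phi=0$, $e=0$, and $B^TV=0$. The vector $V=-W^{-1}\mathcal L_c\Omega$ then has equal entries and zero average, so $V=0$ and $\Omega=0$. By LaSalle's principle, this linear system is exponentially stable.

Together with (19), this gives a constant $D$ such that
$$\sup_{t\ge0}|X(t)|\le D|X(0)|,\qquad \int_0^\infty|X|^2dt\le D^2|X(0)|^2 .$$
By time invariance, $|X(T)|\le D|X(t)|$ for all $t\le T$. Hence $T|X(T)|^2\le D^4|X(0)|^2$, and the time-$T$ flow map is a contraction for $T>D^4$. Its unique fixed point is an equilibrium, because flow maps commute. Iterating the contraction gives global exponential stability.

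For a bounded band, extend each $p_i$ continuously by constants outside $\mathcal B$. This preserves (a) or (b). Every equilibrium in the band is an equilibrium of the extended system, so there is at most one. Theorem 2 provides one in the interior of the band, where the two systems coincide. ∎

**Remark 3 (Load conditions).** Condition (b) is independent of the lines and covers Z-dominant loads, as in [1]. Condition (a) allows pure P loads.

For large $\rho$, condition (a) cannot be improved by more than a factor of two. Take identical DGUs and references, identical P loads with slope $-g$ at $V^*$, a common ratio $L_l/R_l=\tau$, and a complete communication graph with equal weights. Then $V^*\mathbf 1$ is an equilibrium voltage, and $W^{-1}\mathcal L_c^2$ acts on zero-average vectors as a scalar $k$. The mode associated with $\lambda$ has characteristic equation
$$\big(z(s)+k/s\big)\big(Y(s)-g\big)+1+\rho Y(s)=0,$$
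where
$$Y(s)=cs+\frac\lambda{1+\tau s},\qquad \frac1{z(s)}=\frac1{ms}+\frac1{\ell(s+\beta)} .$$
The zeros of $Y-g$ solve $c\tau s^2+(c-g\tau)s+\lambda-g=0$. If $g>\min(\lambda,c/\tau)$, one has positive real part. By Hurwitz's theorem, the closed loop is then unstable for large $k$. As $\rho\to\infty$, (a) becomes $g<(1/\lambda+\tau/c)^{-1}$, and this threshold is at least $\frac12\min(\lambda,c/\tau)$.

**Remark 4 (Choice of $\rho$).** Guaranteeing a prescribed $\Gamma>1$ requires only bounds on $\lambda$, $\tau$, $c$, and $m$. In practice, meter accuracy limits $\rho$. A constant per-unit error $d$ in the load readings is equivalent to replacing $V_{ref}$ by $V_{ref}+\rho d$. Sharing remains exact, but the average voltage shifts by $\rho\langle d\rangle$.

## IV. EXAMPLES

All references in this section are equal.

*Overload on a feeder:* Take the feeder of Section III-B with $n=20$, ratings of 10 A, and load $p^{1/2}$. For $\rho=0$, Lemma 1 and (8) give $x_0=-\theta n^3/(16\hat h)\approx-1.74$. The isolated DGU absorbs 174% of its rating, although no load exceeds 50%. This value does not depend on $R_0$.

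Now let $R_0=10$ mΩ, $\tau=50$ µs, $C_{ti}=2.2$ mF, $m=0.05$ V·s, and $V^*=\rho=380$ V. Summing the largest possible line drops gives $\kappa\le11$ V. Also,
$$1/\lambda=\frac{0.1\ \text{V}}{2-2\cos(\pi/21)},\qquad \zeta<5.4\ \text{V},\qquad \Gamma<1.015 .$$
Condition (11) holds with $\delta=19$ V and $\theta=1$. This covers the load above, as well as all pure P loads up to 3.6 kW per bus, for which $\zeta(g+1/\rho)<0.03$. For every failure pattern, the equilibrium in the band is stable. By (12), each DGU differs from its share of its component's load by at most 3.2% of its rating.

*Loss of the equilibrium:* Consider the chain $2$–$1$–$3$–$4$ with $w_1=w_2=1$, $w_3=\epsilon-\epsilon^2$, and $w_4=\epsilon^2$, where $0<\epsilon\le\frac12$. The line resistances are $R_0$, $R_0$, and $R_0/\epsilon^2$, so $\kappa\le3R_0$. Bus 2 draws a unit current. Bus 4 has a fixed per-unit ZIP load with nonnegative coefficients, and the other buses are unloaded.

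For small $R_0$, Theorem 2 applies for every $\epsilon$. By Lemma 1, the controller with $\rho=0$ then has an equilibrium near $V^*\mathbf 1$ under full communication. It also has one under total collapse.

Now split the graph into $\{1,2\}$ and $\{3,4\}$, keep $\rho=0$, and suppose an equilibrium has $V_4>0$. Let $J$ be the current from bus 1 to bus 3, and let $b=p_4-x_4$. Then $J=\epsilon^2p_4-\epsilon x_4\le\epsilon b$, and (10) gives
$$V_1=V^*+\tfrac14R_0(1-J),\qquad V_3=V^*+\epsilon R_0b,\qquad V_4=V^*-(1-\epsilon)R_0b .$$
From $V_1-V_3=R_0J$ we get $1=5J+4\epsilon b\le9\epsilon b$. Hence $V_4\le V^*-R_0/(18\epsilon)$, a contradiction for small $\epsilon$. Without the bias, one failed link thus removes every equilibrium with positive voltages.

*Other networks:* Let $\rho=0$, with constant-current loads. By (10), the steady-state map $p\mapsto x$ is the projection onto $\mathcal R(\mathcal P)$ along $A\mathcal N(\mathcal P)$. It has norm one only if it is orthogonal, which requires $A$ to leave $\mathcal R(\mathcal P)$ invariant.

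When DGU $k$ alone is cut off, this says that $G_{ik}/w_i$ is the same for all $i\ne k$, where $G_{ik}$ is the line conductance between buses $i$ and $k$. This holds for every $k$ only on a complete graph with $G_{ik}$ proportional to $w_iw_k$. On every other network, for some load, cutting off one DGU gives a strictly larger $\|x\|$ than losing all communication.

## V. CONCLUSIONS

For controllers that measure only voltages and generator currents, exact current sharing and voltage balancing can make one link a single point of failure. Measuring the local load removes this weakness. The resulting linear controller keeps both objectives when the graph is connected and, for a large enough bias gain, is fail-safe under arbitrary link failures.

The results assume a DGU and a meter at every bus, unsaturated converters, and delay-free links that fail in both directions at once. While the graph keeps changing, the guarantees bound mean-square values and not peaks, and they do not assert exact current sharing. Peak bounds and one-sided link failures remain open.
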